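# Level Dependence of Multigrid Subspace Correction for the s-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear Gauss–Seidel multigrid is applied to the $s$-Laplacian, discretized by linear elements on $J$ nested quasi-uniform meshes. The load and the initial value are only assumed bounded in the natural norms, and the number of smoothing steps is bounded. For $s>2$, in any dimension, the energy error after $n$ cycles is $O(n^{-\beta})$ for every $\beta<s/(s-2)$, independently of $J$. For $1<s<2$ a similar bound holds with a factor $J$, and on uniform meshes in one dimension the direction of the sweep is shown to matter. There, fine-to-coarse sweeps that relax the new nodes last converge independently of $J$, while no coarse-to-fine sweep does so if $s\le 3/2$. For the one dimensional hierarchical basis the threshold $3/2$ is exact, and below it a power of $J$ iterations can be necessary.

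## 1 Introduction

For the Laplace equation, the multigrid V-cycle converges at a rate independent of the number $J$ of levels, see [3]. Moreover, reversing the order of the corrections does not change the contraction number, since the error operator is replaced by its adjoint. The present work asks what remains of these two facts for
$$-\nabla\cdot(|\nabla u|^{s-2}\nabla u)=f .$$

The starting point is the theory of Tai and Xu [16]. With $p=\max(s,2)$ and $q=\min(s,2)$, their multilevel estimates bound the energy error by a multiple of
$$\Big(J^{\frac{p-q+1}{q-1}}/n\Big)^{\frac{q(q-1)}{(p-q)(p+q-1)}} .$$
Badea [1] treated constrained problems, also with level dependent constants. Park [14] obtained the better exponent $\beta_s=p(q-1)/(p-q)$ for additive Schwarz methods, and Lee and Park [12] studied the asymptotic linear convergence of the two-level method. The analysis in [6] assumes strong convexity and a Lipschitz derivative, and the $W^{1,p}$ estimates in [13] concern the linear equation. For $s\ne2$ we know of no earlier level independent bound for the algorithm of [16], and of no example in which its level dependence is real.

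For $s>2$ we remove $J$ in every dimension and obtain every exponent below $\beta_s$. For $s=3$, for example, $Jn^{-1/2}$ becomes $n^{-3+\epsilon}$. For $s<2$ we obtain $Jn^{-\beta}$ for all $\beta<\beta_s$. These results are in §3.

In §4 and §5 we examine the remaining factor $J$ on uniform meshes in one dimension. The fine-to-coarse red–black sweep, with the new nodes last, is level independent for all $s<2$. If $s\le3/2$, the same corrections in the opposite order can stall, as can every coarse-to-fine sweep with a bounded number of smoothing steps. For the hierarchical basis, the coarse-to-fine sweep is level independent exactly when $s>3/2$.

The proofs use no strengthened Cauchy–Schwarz inequality. Instead, the level is regarded as the time of a martingale. Several tools are borrowed from probability: the martingale–coboundary splitting of Gordin [11], the good-$\lambda$ method of Burkholder and Gundy [5], Sobolev embedding for martingales depending on a parameter (cf. [15]), and the test function of Yamada and Watanabe [17].

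## 2 The problem and the multilevel sweeps

Let $1<s<\infty$, $s\ne2$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. Let $\mathcal T_1,\dots,\mathcal T_J$ be nested, conforming, uniformly shape regular simplicial meshes. The elements of $\mathcal T_j$ have diameters comparable to $h_j=\gamma^j$, where $\gamma<1$. Let $V_j\subset W_0^{1,s}(\Omega)$ be the linear finite element spaces, and give $V=V_J$ the norm $\|\nabla v\|_s$. Denote by $u$ the solution of
$$\min_{v\in V}F(v),\qquad F(v)=\frac1s\int_\Omega|\nabla v|^s-\langle f,v\rangle. \tag{1}$$

A *sweep* is a list of nodal basis functions of $V_1,\dots,V_J$ in which no function occurs more than $\nu$ times.

**Algorithm 2.1** *[Successive multilevel correction].*

1. *Choose $u^0\in V$ and a sweep.*
2. *Given $u^n$, set $v=u^n$. For each $\phi$ of the sweep in turn, replace $v$ by the minimizer of $F$ on $v+\mathbb R\phi$.*
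3. *Set $u^{n+1}=v$ and repeat.*

The sweep is *upward* (coarse to fine) if the levels in the list are nondecreasing, and *downward* if they are nonincreasing. It is *complete* if every basis function of every level occurs. The order within a level is arbitrary. In particular, the colored decomposition of [16], visited level by level, gives a complete sweep.

We write $d_n=F(u^n)-F(u)$ and assume that
$$\|f\|_{V'}+\|\nabla u^0\|_s\le R. \tag{2}$$
Constants in $\lesssim$ and $\approx$ may depend on $s$, $\Omega$, the mesh constants, $\nu$, $R$ and the exponents in use, but never on $J$. A prime on an exponent denotes its conjugate. Since $F$ decreases, all intermediate iterates satisfy $\|\nabla v\|_s\lesssim1$, and $d_n\lesssim1$.

## 3 Global convergence in any dimension

### 3.1 Properties of F

For $r>1$ put $A_r(\zeta)=|\zeta|^{r-2}\zeta$ and $\psi_r(a,y)=(a+y)^{r-2}y$. The index is omitted when $r=s$. The following relations are standard, see [2], [7]:
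$$
\begin{aligned}
|A_r(\zeta+\eta)-A_r(\zeta)|&\approx\psi_r(|\zeta|,|\eta|),\\
B_r(\zeta,\eta):=\tfrac1r|\zeta+\eta|^r-\tfrac1r|\zeta|^r-A_r(\zeta)\cdot\eta&\approx|\eta|\,\psi_r(|\zeta|,|\eta|).
\end{aligned}\tag{3}
$$
The ratio $\psi_r(a,\lambda y)/\psi_r(a,y)$ lies between $\lambda$ and $\lambda^{r-1}$. By (3), Hölder's inequality and convexity, every iterate satisfies
$$\|\nabla(v-u)\|_s^p\lesssim F(v)-F(u)\le\|F'(v)\|_{V'}\|\nabla(v-u)\|_s .$$
Hence
$$F(v)-F(u)\lesssim\|F'(v)\|_{V'}^{p'}. \tag{4}$$

The next lemma separates the variables in the flux. Its proof, and that of Lemma 3.2, are in the appendix.

**Lemma 3.1** *For each $r>1$ there are a Hilbert space $\mathcal H$, uniformly bounded vectors $\Gamma(\zeta)\in\mathcal H$ for $\zeta\in\mathbb R^d$, and uniformly bounded linear maps $\Lambda(\eta):\mathbb R^d\to\mathcal H$ for $|\eta|\le1$, such that*
$$(A_r(\zeta+\eta)-A_r(\zeta))\cdot e=\psi_r(|\zeta|,y)\,\big(\Gamma(\zeta/y),\Lambda(\eta/y)e\big)_{\mathcal H}$$
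*whenever $y>0$, $|\eta|\le y$ and $\zeta,e\in\mathbb R^d$.*

### 3.2 Properties of the space decomposition

Let $E_j$ denote averaging over the elements of $\mathcal T_j$, with $\mathcal T_0=\{\Omega\}$, and let $D_j=E_j-E_{j-1}$. Besides Doob's maximal inequalities, we use two classical results, valid for $1<m,r<\infty$.

* Burkholder's inequality [4]: $\|\sum_jD_jG\|_m\approx\|(D_jG)\|_{L^m(\ell^2)}$ for $G$ with values in a Hilbert space.
* The Fefferman–Stein inequality [9]: the Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^m(\ell^r)$.

For $w_j\in V_j$, let $\hat w_j$ equal $h_j^{-1}\max_K|w_j|$ on each $K\in\mathcal T_j$. If $w=\sum_jw_j$ and $Z_j=\sum_{l>j}E_j\nabla w_l$, then $Z_0=Z_J=0$ and
$$\nabla w_j=D_j\nabla w+Z_{j-1}-Z_j. \tag{5}$$

**Lemma 3.2** *For $1<m<\infty$ and any $w_j\in V_j$,*
$$\|(Z_j)\|_{L^m(\ell^2)}+\Big\|\max_j\Big|\sum_{l\le j}\nabla w_l\Big|\Big\|_m\lesssim\|(\hat w_j)\|_{L^m(\ell^2)}. \tag{6}$$
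*Moreover, every $w\in V$ has a decomposition with*
$$\|(\hat w_j)\|_{L^s(\ell^2)}\lesssim\|\nabla w\|_s. \tag{7}$$

The following estimate holds for all $\zeta$ simultaneously. We may therefore substitute for $\zeta$ the gradient of an iterate, although this gradient depends on the fine levels.

**Lemma 3.3** *Let $\eta_j$ and $\mu_j\ge|\eta_j|$ be constant on the elements of $\mathcal T_{j-1}$, and put $\mu=\max_j\mu_j$. For a vector field $G$ and $y\in2^{\mathbb Z}$, put $G_y=\sum_j1_{\{y/2<\mu_j\le y\}}D_jG$. Then there are functions $H_y\ge0$, vanishing where $\mu\le y/2$, such that $H=\max_yH_y$ satisfies*
$$\Big|\sum_j\big(A_r(\zeta+\eta_j)-A_r(\zeta)\big)\cdot D_jG\Big|\lesssim\psi_r(|\zeta|,\mu)\,H,\qquad\forall\zeta\in\mathbb R^d. \tag{8}$$
*For $1<m<\infty$ we have $\|H_y\|_m\lesssim\|G_y\|_m$ and $\|H\|_m\lesssim\|G\|_m$.*

**Proof.** Let $H_y$ be the $\mathcal H$-norm of the martingale sum
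$$\sum_j1_{\{y/2<\mu_j\le y\}}\Lambda(\eta_j/y)D_jG .$$
By Lemma 3.1, the left side of (8) is $\lesssim\sum_{y<2\mu}\psi_r(|\zeta|,y)H_y$. The weights decrease geometrically as $y\to0$, which gives (8).

Burkholder's inequality in $\mathcal H$ gives the bound for $H_y$. At each point, each $j$ contributes to at most one $y$. The same inequality in $\ell^2(\mathcal H)$ therefore bounds $(\sum_yH_y^2)^{1/2}$, and hence $H$. □

### 3.3 The displacement during one sweep

Fix one upward or downward sweep and let $\delta$ be its energy decrease. Number its iterates $v_0,\dots,v_T$, in the order of computation if it is upward and in the reverse order if it is downward.

Then $e_t=v_t-v_{t-1}$ is a multiple of a basis function $\phi_t$ whose level is nondecreasing in $t$. One of $F'(v_t)$ and $F'(v_{t-1})$ vanishes on $\phi_t$. At almost every point, at most $\nu(d+1)$ corrections per level are nonzero.

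Let $t_j$ be the number of steps of level at most $j$. Define
$$\xi=\nabla v_0,\qquad M_t=\nabla v_t-\xi,\qquad M^*=\max_t|M_t|,\qquad\varphi(y)=(|\xi|+y)^{s-2}y^2,$$
$$a_t=A(\nabla v_t)-A(\nabla v_{t-1}),\qquad Q=\Big(\sum_t|a_t|^2\Big)^{1/2},\qquad Y_j=A(\xi+M_{t_j})-A(\xi).$$
The decrease in one step is the integral of $B_s$ based at the minimizer of that step. So (3) gives
$$\delta\approx\int_\Omega\mathcal E,\qquad\mathcal E=\sum_t(|\nabla v_{t-1}|+|\nabla e_t|)^{s-2}|\nabla e_t|^2. \tag{9}$$

**Lemma 3.4** *For every $0<\epsilon<1$,*
$$\|M^*\|_s\lesssim1,\qquad\|\psi(|\xi|,M^*)\|_{s'}^{q'}\lesssim\int_\Omega\varphi(M^*)\lesssim\delta^{1-\epsilon}. \tag{10}$$

**Proof.** We first construct a small exceptional set. Fix $y>0$, $0<\lambda\le1$ and $\rho\in\{y,9y\}$. At each point let $\tau$ be the first $t$ with $|M_t|>\rho$, or $\infty$ if there is none. Set $\chi_t=1$ if
$$t\ge\tau\quad\text{and}\quad\sum_{\tau\le i\le t}|\nabla e_i|^2\le\lambda^2y^2,$$
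and $\chi_t=0$ otherwise. Then $\chi_t$ is constant on the elements of the level of $\phi_t$.

Call $t$ *selected* if $\chi_t\nabla e_t\not\equiv0$. Since $|\nabla e_t|$ has comparable values on all elements of its support, a selected $t$ satisfies $|\nabla e_t|\lesssim\mathcal M(\chi_t\nabla e_t)$. Let $P_t$ be the sum of $\nabla e_i$ over the selected $i\le t$. By (6) and the Fefferman–Stein inequality,
$$\big\|\max_t|P_t|\big\|_m\lesssim\|(\chi_t\nabla e_t)\|_{L^m(\ell^2)}\le\lambda y\,|\{M^*>y\}|^{1/m}.$$
Here an unfinished level adds only boundedly many terms at each point. Let $N_y$ be the set where $\max_t|P_t|>y/2$ for one of the two values of $\rho$. Then
$$|N_y|\lesssim\lambda^m|\{M^*>y\}|. \tag{11}$$

We claim that
$$\mathcal E\gtrsim\lambda^2\varphi(y)\quad\text{on }\{10y<M^*\le20y\}\setminus N_y. \tag{12}$$
At such a point, $|\nabla v_t|+y\approx|\xi|+y$ for all $t$. If some $|\nabla e_t|>y$, that term of (9) already gives (12). So assume all $|\nabla e_t|\le y$.

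Take $\rho=y$ if $|\xi|\ge4y$, and $\rho=9y$ otherwise. Let $\tau'$ be the first $t\ge\tau$ with $|M_t-M_{\tau-1}|>y$. It exists because $M^*>10y$. For $\tau\le t\le\tau'$ we have $\rho-2y\le|M_{t-1}|\le\rho+y$, and the choice of $\rho$ gives $|\nabla v_{t-1}|\ge2y$. Hence
$$\mathcal E\gtrsim(|\xi|+y)^{s-2}\sum_{\tau\le t\le\tau'}|\nabla e_t|^2.$$
If this sum were at most $\lambda^2y^2$, then $\chi_t=1$ for $\tau\le t\le\tau'$. That would give $|P_{\tau'}-P_{\tau-1}|=|M_{\tau'}-M_{\tau-1}|>y$, which is impossible outside $N_y$. This proves (12).

Let $\mathcal N$ be the union over $y\in2^{\mathbb Z}$ of the sets $N_y\cap\{10y<M^*\le20y\}$. From (11) and (12),
$$\int_{\mathcal N}(M^*)^s\lesssim\lambda^m\int_\Omega(M^*)^s,\qquad\varphi(M^*)\lesssim\lambda^{-2}\mathcal E\quad\text{outside }\mathcal N.$$
Since $y^s\lesssim|\xi|^s+\varphi(y)$, a fixed small $\lambda$ gives $\|M^*\|_s\lesssim1$.

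Now use $\varphi(y)\le y^s$ if $s<2$, and Hölder's inequality if $s>2$, to obtain
$$\int_\Omega\varphi(M^*)\lesssim\lambda^{-2}\delta+\lambda^{mq/s}.$$
The case $\delta=0$ is trivial. Otherwise, taking $\lambda=\min(1,\delta^{\epsilon/2})$ and $m$ large gives the last bound in (10). The middle bound follows from Hölder's inequality and
$$\psi(a,y)^2=(a+y)^{s-2}\,y\psi(a,y),\qquad\psi(a,y)^{s'}\le y\psi(a,y)\ \text{ if }s<2. \tag{13}$$
□

### 3.4 The convergence of complete sweeps

Recall that $\beta_s=s/(s-2)$ for $s>2$ and $\beta_s=2(s-1)/(2-s)$ for $s<2$. In both cases $q'/p'=1+1/\beta_s$.

**Theorem 3.5** *Assume (2), and let the sweep be complete and either upward or downward. Then, for $0<\beta<\beta_s$ and $n\ge1$:*

1. *If $s>2$, then $d_n\lesssim n^{-\beta}$.*
2. *If $1<s<2$, then $d_n\lesssim Jn^{-\beta}$.*

**Proof.** Decompose $w\in V$ as in (7), and expand each $w_j$ in the nodal basis. Every basis function of level $j$ is annihilated by some $F'(v_t)$ with $t_{j-1}\le t\le t_j$. For these $t$,
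$$|A(\nabla v_t)-A(\xi)-Y_{j-1}|\le\alpha_j:=\sum_{t_{j-1}<i\le t_j}|a_i|,\qquad\sum_j\alpha_j^2\lesssim Q^2.$$
It follows that
$$\Big|\langle F'(v_0),w\rangle+\int_\Omega\sum_jY_{j-1}\cdot\nabla w_j\Big|\lesssim\int_\Omega\sum_j\alpha_j\hat w_j.$$
By (5) and summation by parts,
$$\sum_jY_{j-1}\cdot\nabla w_j=\sum_jY_{j-1}\cdot D_j\nabla w+\sum_j(Y_j-Y_{j-1})\cdot Z_j.$$
To the first sum on the right, apply Lemma 3.3 with $\eta_j=M_{t_{j-1}}$, $\mu_j=|\eta_j|$ and $\zeta=\xi(x)$. In the second sum, $|Y_j-Y_{j-1}|\le\alpha_j$. Using (6), (7) and Hölder's inequality, we get
$$\|F'(v_0)\|_{V'}\lesssim\|\psi(|\xi|,M^*)\|_{s'}+\|Q\|_{s'}. \tag{14}$$

If $s>2$, then $Q^2\lesssim(|\xi|+M^*)^{s-2}\mathcal E$ by (13), so $\|Q\|_{s'}^2\lesssim\delta$. If $s<2$, then $s'>2$ and $Q$ has $O(J)$ nonzero terms at each point, so $Q^{s'}\lesssim J^{s'/2-1}\mathcal E$. With Lemma 3.4, this gives, for every $0<\epsilon<1$,
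$$\|F'(v_0)\|_{V'}^{q'}\lesssim C^*\delta^{1-\epsilon}, \tag{15}$$
where $C^*=1$ for $s>2$ and $C^*=J^{1/\beta_s}$ for $s<2$.

In both directions $d_{n+1}\le F(v_0)-F(u)$. Choose $\epsilon$ so that $(1-\epsilon)(1+1/\beta)=1+1/\beta_s$. Then (4) and (15) give
$$d_{n+1}^{1+1/\beta}\lesssim(C^*)^{1/(1-\epsilon)}(d_n-d_{n+1}).$$
We may assume $d_{n+1}>0$. If $d_{n+1}\ge d_n/2$, the mean value theorem yields
$$d_{n+1}^{-1/\beta}-d_n^{-1/\beta}\gtrsim(C^*)^{-1/(1-\epsilon)}.$$
If $d_{n+1}<d_n/2$, the same holds because $d_n\lesssim1$. Summing over $n$ and noting that $\beta/(1-\epsilon)\le\beta_s$, we obtain $d_n\lesssim(C^*)^{\beta_s}n^{-\beta}$. □

The proof is unchanged if further energy decreasing steps are inserted between the sweeps. It therefore covers the symmetric V-cycle.

**Remark 3.1** No exponent above $\beta_s$ is possible in Theorem 3.5. Take $J=2$ and four equal cells in $(0,1)$. Choose $f$ so that $u'=(0,1,-1,0)$ if $s>2$, and $u'=(1,0,0,-1)$ if $s<2$. A small gradient error $x$ produces a flux error of size $|x|^{q-1}$ on the inner cells and $|x|^{p-1}$ on the outer ones.

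Use an upward sweep ending with the nodes $1/4$ and $3/4$. Start near $u$, at some $u^0\ne u$ that is already relaxed at these nodes. At each $u^n$ the inner flux errors equal the outer ones, so all of them are $O(d_n^{1/p'})$. Each step preserves this order of magnitude. Since every basis function meets an inner cell, each step has size $O(d_n^{(q'-1)/p'})$ and lowers $F$ by $O(d_n^{q'/p'})$. Hence $d_n\ge cn^{-\beta_s}$ for some $c>0$.

## 4 Level independent sweeps in one dimension

From now on $\Omega=(0,1)$, and $\mathcal T_j$ is uniform with $h_j=2^{-j}$. The *new* nodes of level $j$ are the odd multiples of $h_j$. A *hierarchical* sweep contains the basis functions of the new nodes of every level once each, and no others.

**Theorem 4.1** *Assume (2). Then $d_n\lesssim n^{-\beta}$ for every $0<\beta<\beta_s$ in each of the following cases:*

1. *The sweep is downward and ends every level with a pass through the new nodes.*
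2. *The sweep is upward and hierarchical, and $s>3/2$.*

**Proof.** It suffices to prove (15) with $C^*=1$. Decompose $w=\sum_jw_j$ with $w_j'=D_jw'$. Each $w_j$ is a combination of the new basis functions of level $j$, whose supports do not overlap.

In case 1, the iterate on completion of level $j$ is $v_{t_{j-1}}$. Hence $\langle F'(v_{t_{j-1}}),w_j\rangle=0$, and
$$\langle F'(v_0),w\rangle=-\int_\Omega\sum_jY_{j-1}D_jw'.$$
Lemma 3.3 gives (14) without the term $Q$, and Lemma 3.4 finishes this case.

In case 2, the same identity holds with $Y_j$ in place of $Y_{j-1}$, so (14) holds. For $s>2$ we conclude as before. Let $3/2<s<2$ and put $r=2s-2$, so that $r>1$. Set $G=M_T$ and $\eta_j=E_{j-1}G=M_{t_{j-1}}$. Since $\psi(a,y)^2=y\psi_r(a,y)$, relations (3) and telescoping give a discrete Itô–Tanaka formula:
$$Q^2\approx\sum_jB_r(\xi+\eta_j,D_jG)=B_r(\xi,G)-\sum_j\big(A_r(\xi+\eta_j)-A_r(\xi)\big)D_jG. \tag{16}$$

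The function $|D_jG|$ is constant on the cells of level $j-1$. So Lemma 3.3 applies with
$$\mu_j=\max_{l\le j}(|\eta_l|+|D_lG|),\qquad M^*\le\mu\le3M^*.$$
Where $\mu=0$ we have $Q=0$. Elsewhere, (16) gives $Q^2\lesssim\psi(|\xi|,\mu)^2(1+H/\mu)$, and by (13)
$$Q^{s'}\lesssim\varphi(\mu)(1+H/\mu)^{s'/2}.$$

The indices $j$ with $y/2<\mu_j\le y$ are consecutive, so $G_y$ telescopes and $|G_y|\le2y\,1_{\{\mu>y/2\}}$. Thus, for $m>s$,
$$\int\mu^s(H/\mu)^m\lesssim\sum_yy^{s-m}\|H_y\|_m^m\lesssim\sum_yy^s|\{\mu>y/2\}|\lesssim1.$$
Using $\varphi(\mu)\le\mu^s$, Hölder's inequality and Lemma 3.4, we get for small $\epsilon$
$$\int Q^{s'}\lesssim\Big(\int\varphi(\mu)\Big)^{1-\epsilon}\Big(\int\mu^s(1+H/\mu)^{s'/(2\epsilon)}\Big)^\epsilon\lesssim\delta^{(1-\epsilon)^2}.$$
As $\epsilon$ is arbitrarily small, (15) follows with $C^*=1$. □

## 5 Stagnation of upward sweeps in one dimension

Let $\omega_j$ be the Rademacher functions, which take the values $1$ and $-1$ alternately on the cells of level $j$. We consider loads $\langle f,v\rangle=\int_\Omega gv'$.

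The following heuristic explains the number $3/2$; it is not used in the proofs. Take $u^0=0$ and $g=J^{-1/2}\sum_j\omega_j$. The upward hierarchical sweep splits a gradient value $M$ into $M\pm c$, where $A(M+c)-A(M-c)=2J^{-1/2}$. Formally, as $J\to\infty$, this becomes Girsanov's stochastic equation [10]
$$dM=(s-1)^{-1}|M|^{2-s}\,dW,\qquad M(0)=0 .$$
Its only solution is zero precisely when $2-s\ge1/2$.

Put $\theta=1/(s-1)$. For an interior node $z$ of level $j$, let $[G]_{j,z}$ be the mean of $G$ over the level $j$ cell to the left of $z$, minus the mean over the cell to the right. Relaxation at this node enforces
$$[A(v')]_{j,z}=[g]_{j,z}. \tag{17}$$
For $G$ with values in a Hilbert space,
$$\sum_{j,z}h_j\,|[G]_{j,z}|^m\lesssim\|G\|_m^m,\qquad2\le m<\infty. \tag{18}$$
For $m=2$ this follows from (6) by duality, component by component. For $m>2$, interpolate with $|[G]_{j,z}|\le2\|G\|_\infty$.

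### 5.1 Arbitrary upward sweeps

**Theorem 5.1** *Let $1<s\le3/2$, $u^0=0$ and $g=J^{-1/2}\sum_{j=1}^J\omega_j$. Then (2) holds with $R$ independent of $J$, and $d_0\ge1/s'$. For any upward sweeps with $\nu$ fixed, and any fixed $n$,*
$$\lim_{J\to\infty}d_n/d_0=1.$$

**Proof.** We have $\|g\|_2=1$, and Burkholder's inequality gives $\|g\|_m\lesssim1$ for all finite $m$. This gives (2). The trial function with $v'=g$ shows that $d_0\ge1/s'$.

Consider one sweep, with the notation of §3.3, and fix $0<\ell<1/2$. We shall prove that
$$\|M_T\|_1\lesssim\frac1{|\log\ell|}+\ell+\|\xi\|_1+\frac1{\ell\sqrt J}+\Big(\frac{\|\xi\|_1}{\ell^2}\Big)^{1/s'}, \tag{19}$$
with a constant independent of $\ell$.

If $z$ is new on level $j-i$, then $|[g]_{j,z}|\le2(i+1)J^{-1/2}$. There are $2^{j-i-1}$ such nodes. Therefore
$$\sum_{j,z}h_j|[g]_{j,z}|^m\lesssim J^{1-m/2}. \tag{20}$$
Define $b_{j,z}=\sup_{0\le c\le\ell}|[A(\xi+c)]_{j,z}|$. By Lemma 3.1,
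$$b_{j,z}\lesssim|[A(\xi)]_{j,z}|+\big\|[\psi(|\xi|,\ell)\Gamma(\xi/\ell)]_{j,z}\big\|_{\mathcal H}.$$
Since $\psi(|\xi|,\ell)\le\ell^{s-1}$ and $\theta\ge2$, estimate (18) gives
$$\sum_{j,z}h_jb_{j,z}^2\lesssim1,\qquad\sum_{j,z}h_jb_{j,z}^\theta\lesssim\|\xi\|_1+\ell. \tag{21}$$

Let $\mathcal B$ be the union of the maximal dyadic intervals on which the mean of $|\xi|$ exceeds $\ell^2$. Then $|\mathcal B|\le\|\xi\|_1/\ell^2$. Call a cell *bad* if it lies in one of these intervals, and *good* otherwise. Following [17], introduce
$$\Psi(\eta)=\frac1{|\log\ell|}\int_{\ell^2}^{\ell}(\eta-c)^+\,\frac{dc}c.$$
This function is nonnegative, convex and 1-Lipschitz, and $\Psi(\eta)\ge\eta^+-\ell$.

Let $\Phi$ be the integral of $\Psi(M_t)$ over the good cells of the current level. Initially $\Phi=0$. Passing to the next level cannot increase $\Phi$, and a step between two bad cells does not change it. Two kinds of steps remain.

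*Steps between a good and a bad cell.* The bad cell $I$ is an end cell of one of the maximal intervals. Since $|e_t'|$ is the same on both cells, $\Phi$ grows by at most $\int_I|e_t'|\le2\int_IM^*$. The end cells of relative length $2^{-i}$ have total measure at most $2^{1-i}|\mathcal B|$, and each takes part in at most $2\nu$ steps. By Hölder's inequality and Lemma 3.4, all these steps together contribute $O(|\mathcal B|^{1/s'})$.

*Steps between two good cells.* Let $\eta_-\le\eta_+$ be the two values of $M_t$ after the step, and put $\Delta=\eta_+-\eta_-$. The step preserves their sum. By convexity, $\Phi$ grows by at most $h_j\Theta$, where
$$\Theta=\Psi(\eta_-)+\Psi(\eta_+)-2\Psi\Big(\frac{\eta_-+\eta_+}2\Big)\le\Delta\big(\Psi'(\eta_+)-\Psi'(\eta_-)\big).$$
This vanishes unless $c=\max(\eta_-,\ell^2)$ lies in $[\eta_-,\eta_+]\cap[\ell^2,\ell]$. In that case
$$\Theta\le\min\Big(\Delta,\frac{\Delta^2}{c\,|\log\ell|}\Big).$$

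Drop the indices $j,z$. Equation (17) gives
$$\big|[A(\xi+M_t)-A(\xi+c)]\big|\le|[g]|+b.$$
The function in brackets is nonnegative on one cell and nonpositive on the other. On one of the cells, $|M_t-c|\ge\Delta/2$. On both, the mean of $|\xi+c|$ is at most $2c$. Since $\psi$ is convex and decreasing in its first argument, (3) and Jensen's inequality yield
$$\psi(c,\Delta)\lesssim|[g]|+b.$$

If $\Delta\le c$, then $\psi(c,\Delta)^2\gtrsim c^{2s-4}\Delta^2\ge\Delta^2/c$, because $s\le3/2$ and $c\le1$. If $\Delta>c$, then $\ell\le\Delta^{s-1}\lesssim\max(|[g]|,b)$. In either case,
$$\Theta\lesssim\frac{|[g]|^2+b^2}{|\log\ell|}+b^\theta+\frac{|[g]|^{\theta+1}}{\ell}.$$
Sum these bounds using (20) and (21). At the end of the sweep, since $M_T$ has mean zero,
$$\tfrac12\|M_T\|_1=\int_\Omega M_T^+\le\Phi+\ell+\int_{\mathcal B}M^*.$$
This proves (19).

Now let $J\to\infty$ and then $\ell\to0$ in (19). We see that $\|\xi\|_1\to0$ implies $\|M_T\|_1\to0$. By induction, $\|(u^n)'\|_1\to0$ for every fixed $n$. These gradients are bounded in $L^s$, so they tend to zero in $L^m$ for $1<m<s$. Finally,
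$$0\le d_0-d_n=-F(u^n)\le\|g\|_{m'}\|(u^n)'\|_m\to0.$$
□

Thus, for $s\le3/2$, reversing any sweep from case 1 of Theorem 4.1 destroys its level independence.

### 5.2 A lower bound by a power of J

**Theorem 5.2** *Let $1<s<3/2$ and $\kappa=(3-2s)^2/(16(s-1))$. For all large $J$ there are $f$ and $u^0$, satisfying (2) with $R$ independent of $J$, for which the upward hierarchical sweep has $d_0\gtrsim1$ and*
$$d_{\lfloor J^\kappa\rfloor}/d_0\to1\qquad\text{as }J\to\infty.$$

**Proof.** Put $n=\lfloor J^\kappa\rfloor$, $y=J^{-(\theta-2)/4}$ and $y_i=y^{2^i}$. Fix an integer $L$, depending only on $s$, such that $Jy_L\le y^2$ and $y_L^{s-1}\le y$. Since $n\le y^{-(3-2s)/4}$,
$$n^3y\to0,\qquad ny_{i-1}=o(y_i^{s-1}),\quad1\le i\le L. \tag{22}$$

*The data.* Let $N=J-L$. In each cell $I_0$ of level $N$, let $I_i$ and $S_i$ be the left and right halves of $I_{i-1}$, for $1\le i\le L$. Set $(u^0)'=0$ on the cells $I_L$, and $(u^0)'=\omega_1$ elsewhere. This function has mean zero, so it defines $u^0\in V$. Take
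$$g=A((u^0)')+\rho,\qquad\rho=N^{-1/2}\sum_{j=1}^N\chi_j\omega_j,$$
where $\chi_j\in[0,1]$ is constant on the cells of level $j-1$. Burkholder's inequality gives (2). Write
$$U^k=(u^k-u^0)',\qquad\sigma^k=A((u^k)')-A((u^0)'),\qquad M_j^k=E_j(U^k-U^{k-1}).$$
Thus $M_j^k$ is the displacement of the gradient after level $j$ of sweep $k$.

Let $\vartheta$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The iterates depend continuously on the finitely many values of the $\chi_j$. By Brouwer's fixed point theorem, we can choose these values so that
$$\chi_j=\vartheta\Big(y^{-1}\max_{1\le k\le n,\ 0\le l<j}|M_l^k|\Big),\qquad1\le j\le N. \tag{23}$$

Suppose $\chi_j=0$ on a cell $K$ of level $j-1$. Then $j\ge2$, and $\chi_l=0$ on $K$ for all $l\ge j$. Hence $g$ and $(u^0)'$ are $h_N$-periodic on $K$. By induction on $k$, so is $(u^k)'$, and all corrections of levels $j,\dots,N$ vanish in $K$.

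*The induction.* Each $U^k$ is constant on each $S_i$, because the basis functions supported in $S_i$ see no residual. We prove for large $J$ and $k\le n$ that
$$|U^k|\le y_L/2\ \text{ on }I_L,\qquad|U^k|\le9ky_{i-1}\ \text{ on }S_i. \tag{24}$$
This is trivial for $k=0$. Assume it for $k-1$. Then $|\sigma^{k-1}|\lesssim ny$.

A step of level $j\le N$ in sweep $k$ splits a value $\eta$ of the displacement into $\eta\pm c$. With $\xi=(u^{k-1})'$, equation (17) reads
$$[A(\xi+M_j^k)-A(\xi)]_{j,z}=[\rho-\sigma^{k-1}]_{j,z}.$$
If $|c|\le|\eta|$, the $L^1$ norm of the displacement does not change. Otherwise it grows by at most $2h_j|c|$, the two new values have opposite signs, and one of them has modulus at least $|c|$. A fraction $2^{-L}$ of each of the two cells has $|\xi|\le y_L$. Hence $\psi(y_L,|c|)\lesssim|[\rho-\sigma^{k-1}]_{j,z}|$. At a new node $|[\rho]_{j,z}|\le2N^{-1/2}$, so
$$|c|\lesssim y_L+J^{-\theta/2}+|[\sigma^{k-1}]_{j,z}|^\theta\qquad\text{if }|c|>|\eta|. \tag{25}$$
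Summing with (18), we obtain
$$\|M_N^k\|_1\lesssim Jy_L+J^{1-\theta/2}+(ny)^\theta\lesssim(ny)^2. \tag{26}$$
The right side of (25) is $o(y)$, so always $|c|\le\max(|\eta|,y)$. If $|\eta|\ge2y$, then $\chi_j=0$ by (23), and so $c=0$. It follows that $|M_N^k|\le4y$.

Next, let $\eta_i$ be the displacement on $I_i$ after level $N+i$, so that $|\eta_0|\le4y_0$. The displacement on $S_i$ is $2\eta_{i-1}-\eta_i$. Since $\rho$ is constant on $I_0$, the value $\eta_i$ is determined by requiring $A(v')-A((u^0)')$ to have equal means on $I_i$ and $S_i$. The first mean minus the second is strictly increasing in $\eta_i$.

Assume $|\eta_{i-1}|\le4y_{i-1}$, and evaluate this difference at $\eta_i=\pm y_i$. The cell $I_L$ contributes a term of sign $\pm$ and modulus at least $2^{-L}(y_i/2)^{s-1}$. The cells $S_i,\dots,S_L$ contribute $O(ny_{i-1})$, since $A$ is Lipschitz near $\pm1$. By (22) the first term dominates. Hence $|\eta_i|\le y_i$, successively for $i=1,\dots,L$.

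This proves the second bound in (24). The equation for $i=L$ then gives $|U^k|^{s-1}\lesssim ny_{L-1}$ on $I_L$. The first bound follows from (22), and the induction is complete.

*The energy.* By Doob's weak type inequality and (26),
$$\Big|\Big\{\max_{k\le n,\ l\le N}|M_l^k|>y\Big\}\Big|\lesssim n^3y\to0.$$
Outside this set all $\chi_j$ equal one, so $\|\rho\|_2\to1$. We have $\langle F'(u^0),v\rangle=-\int\rho v'$. A trial increment with $v'=\lambda\rho$, for a small fixed $\lambda>0$, gives
$$d_0\ge\lambda\|\rho\|_2^2-C\lambda^s\gtrsim1.$$
On the other hand, convexity and (24) give $d_0-d_n\le\int\rho\,U^n\lesssim ny\to0$. □

**Remark 5.1** For $s<2$, we have not decided whether the factor $J$ in Theorem 3.5 can be removed when $d\ge2$. The same question remains open for complete upward sweeps in one dimension when $3/2<s<2$. The endpoint $\beta=\beta_s$ is not covered, and we do not claim that $\kappa$ is optimal.

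## 6 Appendix

**Proof of Lemma 3.1.** Choose $d/2<\sigma<d/2+r-1$, and let $\mathcal H$ be the Sobolev space of $H^\sigma$ vector fields on the unit ball. Let $\Gamma(\zeta)$ be the field
$$\eta\mapsto(1+|\zeta|)^{2-r}\big(A_r(\zeta+\eta)-A_r(\zeta)\big).$$
For $|\zeta|\ge2$, this field and each of its derivatives are bounded uniformly in $\zeta$.

For $|\zeta|\le2$, it suffices to know that $A_r\in H^\sigma_{\rm loc}$. Split $A_r$ by a smooth dyadic partition of unity around the origin. By homogeneity, the piece at scale $2^{-i}$ has norm $O(2^{-i(r-1+d/2-\sigma)})$, and these norms are summable.

Since $\sigma>d/2$, point evaluations on the closed ball are uniformly bounded on $\mathcal H$. Let $\Lambda(\eta)e$ represent the functional $G\mapsto G(\eta)\cdot e$. The identity follows from the homogeneity of $A_r$. □

**Proof of Lemma 3.2.** Let $K\in\mathcal T_j$ and $l>j\ge1$. Let $K_l$ be the union of the level $l$ elements in $K$ that touch $\partial K$. Then $|K_l|\lesssim\gamma^{l-j}|K|$, and
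$$\Big|\int_K\nabla w_l\Big|\le\int_{\partial K}|w_l|\lesssim\int_{K_l}\hat w_l.$$
For $1<r<\min(m,2)$, Hölder's inequality gives
$$|E_j\nabla w_l|\lesssim\gamma^{(l-j)/r'}\big(\mathcal M(\hat w_l^{\,r})\big)^{1/r}.$$
Sum over $l-j$ and apply the Fefferman–Stein inequality in $L^{m/r}(\ell^{2/r})$. This gives the bound for $(Z_j)$. By (5) and Burkholder's inequality, $\|\nabla w\|_m$ has the same bound. Since $\sum_{l\le j}\nabla w_l=E_j\nabla w-Z_j$, Doob's inequality completes (6).

For (7), extend $w$ by zero to $\mathbb R^d$ and put
$$\operatorname{osc}(x,t)=t^{-d-1}\inf_{P\text{ affine}}\int_{B(x,t)}|w-P|.$$
Dorronsoro's theorem [8] states that, for $1<s<\infty$,
$$\Big\|\Big(\int_0^\infty\operatorname{osc}(\cdot,t)^2\,\frac{dt}t\Big)^{1/2}\Big\|_s\lesssim\|w\|_{W^{1,s}(\mathbb R^d)}.$$

Assign to each interior node $z$ of $\mathcal T_j$ an element with vertex $z$. Assign to each boundary node $z$ a ball outside $\Omega$, of radius comparable to $h_j$ and within distance $O(h_j)$ of $z$. Such balls exist because $\Omega$ is Lipschitz. Define a continuous piecewise linear function $\Pi_jw$ as follows: its value at $z$ is the value at $z$ of the least squares affine fit to $w$ on the assigned set.

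The operator $\Pi_j$ reproduces affine functions, and its values are bounded by local means of the modulus of its argument. For our $w$, we have $\Pi_jw\in V_j$ and $\Pi_Jw=w$. Put $w_1=\Pi_1w$ and $w_j=(\Pi_j-\Pi_{j-1})w$ for $j\ge2$. Then
$$\|\hat w_1\|_s\lesssim\|w\|_s,\qquad\hat w_j(x)\lesssim\operatorname{osc}(x,t)\quad\text{for }j\ge2,\ \ Ch_j\le t\le Ch_{j-1},$$
with a fixed large $C$. Dorronsoro's theorem and the Poincaré inequality give (7). □
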